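# Distributionally Robust Submodular Maximization with a Single Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A submodular objective is often known only through samples $f_1,\dots,f_n$. Staib, Wilder and Jegelka proposed to maximize the worst reweighting of the samples in a $\chi^2$ ball of radius $\rho/n$. Under a variance assumption, their algorithm finds a distribution over sets with value $(1-1/e)^2$ times the optimum, up to additive error. We show that a single set of size $k$, computed deterministically, attains a fraction $1-1/e-2(1+\sqrt{2\rho})/\sqrt k$ of the value of the best distribution. This holds for any number of samples, with no variance assumption and no additive error. The ratio remains a positive constant whenever $2\rho/k$ is bounded below one, and this threshold is sharp. Larger radii are handled by a uniform distribution on $T$ sets, for which $kT$ replaces $k$. We also give a variant that needs only one greedy pass per set, and extensions to matroids.

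## 1 Introduction

Influence maximization and facility location both ask for a set $S$ that maximizes the expectation of a random submodular function. When only $n$ samples are available, a few unusual ones can dominate their average. Staib, Wilder and Jegelka [22] guard against this by distributionally robust optimization (DRO): an adversary reweights the samples within a $\chi^2$ ball, which acts as a penalty on the variance.

Maximizing a minimum of submodular functions is inapproximable in general [17], so they relax the problem and output a distribution over sets. Their main theorem [22, Theorem 3.1] concerns the multilinear relaxation. If the sample variance is high, Momentum Frank–Wolfe (MFW) approximates it within $1-1/e$, with additive error $\epsilon$, in $O(\epsilon^{-3})$ iterations. Passing to distributions costs a second factor $1-1/e$. It is natural to ask how much randomization the problem really needs, and when one set suffices.

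The answer depends on

$$\tau=\frac{2\rho n}{n+2\rho}\le\min\{2\rho,n\},$$

the number of samples that the adversary can erase. In this paper, **1.** we prove that under the constraint $|S|\le k$, a uniform distribution on $T$ sets achieves the ratio

$$\max\Big\{1-\tfrac1e-2\sqrt\beta,\ \tfrac12(1-\sqrt\beta)^2\Big\}\qquad\text{whenever}\quad \beta=\frac{(1+\sqrt\tau)^2}{kT}<1 .$$

Taking $T=1$ gives the optimal ratio $1-1/e-o(1)$ for the unrelaxed problem when $\rho=o(k)$, however large $n$ is. **2.** We give a faster variant, with the query cost of $T$ greedy runs, at the price of a logarithmic factor in the error and a small additive term. **3.** For every fixed $\rho$ and every matroid, we find a single independent set within $1-1/e-\epsilon$ of the best one. **4.** We show that the threshold $\tau\approx kT$ cannot be moved.

**Related Work.** If many sets may be mixed, the factor $1-1/e$ is known. Chen et al. [7] obtain it with additive error by no-regret learning, and Kawase and Sumita [15] obtain it with multiplicative error for the minimum of $n$ functions. Zhang et al. [24] reach $1-1/e$ in $O(\epsilon^{-2})$ iterations for convex-submodular minimax problems.

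The closest results for a single set concern $\max_S\min_i f_i(S)$. Chekuri, Vondrák and Zenklusen [6] achieve $1-1/e-\epsilon$ over a matroid when $n$ is constant. Under a cardinality constraint, Udwani [23] allows $n=o(k/\log^3k)$, and Spaeh and Miyauchi [21] require $k\ge108\,\epsilon^{-3}n\log n$. These conditions need fewer samples than chosen items, which is rare in learning. For conditional value at risk, Maehara [18] proves inapproximability, and Zhou and Tokekar [25] give bounds with additive error. Kaya and Hashemi [16] reduce a KL-penalized problem to ordinary submodular maximization. To our knowledge, no constant-factor guarantee for a single set was known for the $\chi^2$ problem with arbitrary $n$.

We use several existing tools. The potential function is the lower barrier of Batson, Spielman and Srivastava [1]; see also [2]. The weighting of greedy steps comes from distorted greedy [14]. The outer search is the round-or-cut method [5]. The faster variant uses follow-the-regularized-leader with the entropy or the log-barrier [11]. The main new ingredient is Lemma 3.2, which lets the barrier argument run as if the dimension were $(1+\sqrt\tau)^2$ instead of $n$.

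## 2 Sampled Submodular Functions and the Strength of the Adversary

### 2.1 The robust problem

Let $f_1,\dots,f_n:2^V\to[0,B]$ be monotone submodular functions with $f_i(\emptyset)=0$, and write $\vec f(S)=(f_i(S))_{i\le n}$. Feasible sets have size at most $k$, and all singletons are feasible. Put $b_i=\max_j f_i(\{j\})$ and $b=\max_i b_i$. We use value oracles and exact real arithmetic.

For $\rho>0$, define as in [22]

$$\mathcal P=\Big\{p\in\Delta_n:\tfrac12\|np-\mathbf 1\|_2^2\le\rho\Big\},\qquad h(z)=\min_{p\in\mathcal P}\langle p,z\rangle ,$$

where $\Delta_n$ is the probability simplex. The value $h(z)$ and a minimizer can be computed in $O(n\log n)$ time [22, Appendix C]. The DRO problem is to maximize $h(\vec f(S))$.

The *value vector* of a distribution $\mathcal D$ over feasible sets is $\mathbb E_{S\sim\mathcal D}\vec f(S)$. Let $\mathcal Y$ be the convex set of nonnegative vectors that lie coordinatewise below some value vector. Our benchmark is

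$$\mathrm{OPT}=\max_{y\in\mathcal Y}h(y)=h(y^*).$$

It is at least the value of the best single set. For matroids it is also at least the optimum of the multilinear relaxation in [22], because swap rounding does not decrease any $f_i$ in expectation [6].

### 2.2 How many samples the adversary can erase

**Definition 2.1.** The *erasure number* is $\tau=2\rho n/(n+2\rho)$. The *effective dimension* is $m=(1+\sqrt\tau)^2$.

Expanding the square in the definition of $\mathcal P$ gives

$$\mathcal P=\{p\in\Delta_n:\|p\|_2^2\le 1/(n-\tau)\}.\tag{1}$$

**Lemma 2.1.**

(a) *A vector $z\ge0$ has $h(z)>0$ if and only if it has more than $\tau$ nonzero entries.*

(b) *For every $p\in\mathcal P$ there is a vector $v$ with $\|v-\mathbf 1\|_2^2\le\tau$ such that $(v_i^2)_i$ is a positive multiple of $p$.*

The proof is in Appendix A. Part (b) expresses each reweighting as a quadratic form, evaluated near $\mathbf 1$. This is why a matrix argument applies.

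### 2.3 Variance regularization

Let $\mathrm{VR}(S)=\bar z-\sqrt{2\rho s_n^2/n}$, where $\bar z$ and $s_n^2$ are the empirical mean and variance of the entries of $\vec f(S)$. By a theorem of Namkoong and Duchi [19], in the form of [22, Theorem 2.1],

$$\mathrm{VR}(S)\le h(\vec f(S))\le \mathrm{VR}(S)+2B\rho/n.\tag{2}$$

A guarantee for a single set therefore transfers to the variance-regularized objective.

## 3 Algorithmic Approach

We build sets $S_1,\dots,S_T$ greedily and reweight the samples before every step. Throughout, $z=\frac1T\sum_{r}\vec f(S_r)$ is the value vector of the output.

**Greedy steps.** The following lemma, proved in Appendix A, turns the construction into a sequence of linear gains.

**Lemma 3.1.** *In each setting below, the sets can be built in $K$ steps, with fixed numbers $c_t\in(0,1/K]$, as follows. Step $t$ accepts any weight vector $q\ge0$ and produces a gain $g_t\in[0,W]^n$ such that*

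$$\langle q,g_t\rangle\ge c_t\langle q,y\rangle\quad\text{for all }y\in\mathcal Y,\qquad\text{and}\qquad \sum_{t=1}^K g_t=z.\tag{3}$$

*Write $C=\sum_t c_t$.*

(a) *For the constraint $|S|\le k$, we have $K=kT$, $W=2b/T$, $C\ge1-1/e$ and $\frac1K\sum_t 1/c_t\le\frac{1+e}2K$. A step uses $O(n|V|)$ queries.*

(b) *For any constraint with an $\alpha$-approximation oracle for nonnegative combinations of the $f_i$, we have $K=T$, $W=B/T$ and $c_t=\alpha/T$. A step uses one oracle call.*

For matroids, a deterministic oracle with $\alpha=1-1/e-\epsilon$ is given in [3].

**The barrier method and its obstacles.** It remains to choose the weights. There are three difficulties.

First, one gain can be huge in a few samples and zero in the rest. Such a gain satisfies (3) but may be nearly worthless, and the usual regret bounds degrade with its size. The barrier method of [1] is insensitive to the size of the gains.

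Second, that method needs more steps than dimensions, which here would mean $kT>n$. We overcome this by starting from a matrix that is not diagonal. It is large in most directions, so its potential is small. It is small in the directions that Lemma 2.1(b) allows the adversary, so it costs little.

Let $I=\{i:b_i>0\}$ and $N=|I|$; the other functions vanish identically. A *target* is a vector $y$ that is positive on $I$ and zero elsewhere. Matrices are indexed by $I$. For a target $y$, put

$$Y=\operatorname{diag}(y),\qquad \Phi(A)=\operatorname{tr}(YA^{-1}).$$

**Lemma 3.2.** *For every target $y$ there is a matrix $A_y\succ0$ with $\Phi(A_y)\le m$ such that*

$$v^\top A_yv\le v^\top Yv\qquad\text{whenever }\|v-\mathbf 1\|_2^2\le\tau .$$

Appendix B constructs $A_y$ as a diagonal matrix minus a matrix of rank at most one.

> **Algorithm 1: Barrier Greedy**
>
> **Input:** target $y$, parameter $\phi>0$.
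>
> 1. Set $A\leftarrow(m/\phi)A_y$.
> 2. For $t=1,\dots,K$:
>    - Set $\delta_t\leftarrow c_t/(1+\phi c_t)$, $\ M\leftarrow(A-\delta_tY)^{-1}$ and $\ E\leftarrow\operatorname{tr}(YM)-\Phi(A)$.
>    - Set $q_i\leftarrow\max\{0,\ (MYM)_{ii}/E-M_{ii}\}$ for $i\in I$, and $q_i\leftarrow0$ otherwise.
>    - Take step $t$ with weights $q$, obtaining $g_t$.
>    - If $\langle q,g_t\rangle<1$, **reject** $y$ and return $q$.
>    - Set $A\leftarrow A-\delta_tY+\operatorname{diag}(g_t)$.
> 3. Return $S_1,\dots,S_T$.

**Lemma 3.3.** *If Algorithm 1 rejects, then $\langle q,y'\rangle<\langle q,y\rangle$ for all $y'\in\mathcal Y$. Otherwise, for all $p\in\mathcal P$ simultaneously,*

$$\langle p,z\rangle\ge\gamma(\phi)\,\langle p,y\rangle,\qquad\text{where}\quad\gamma(\phi)=\sum_{t=1}^K\frac{c_t}{1+\phi c_t}-\frac m\phi .$$

The proof is in Appendix C.

Third, the right target is unknown. However, a rejection separates the target from $\mathcal Y$, so the ellipsoid method can search for a good one. This gives our main theorem, proved in Appendix D.

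**Theorem 3.1.**

(a) *Consider the constraint $|S|\le k$, and suppose $\beta=m/(kT)<1$. A deterministic algorithm that makes $O(n^2\log(2nkT))$ calls to Algorithm 1 returns feasible sets $S_1,\dots,S_T$ with*

$$h\Big(\frac1T\sum_{r=1}^T\vec f(S_r)\Big)\ \ge\ \max\Big\{1-\frac1e-2\sqrt\beta,\ \ \frac12\big(1-\sqrt\beta\big)^2\Big\}\cdot\mathrm{OPT}.$$

(b) *Consider any constraint with an $\alpha$-approximation oracle, and let $T>m$ and $\epsilon\in(0,1)$. Then $O(n^2\log(2nk/\epsilon))$ calls give the ratio $(1-\epsilon)\,\alpha\,(1-\sqrt{m/T})^2$.*

Taking $T=1$ in (a) and using (2) gives the following.

**Corollary 3.1.** *If $k>m$, then with polynomially many queries one can deterministically find a single set $S$ with $|S|\le k$ and*

$$h(\vec f(S))\ge\gamma_0\,\mathrm{OPT},\qquad \mathrm{VR}(S)\ge\gamma_0\max_{|O|\le k}\mathrm{VR}(O)-\frac{2B\rho}n .$$

*Here $\gamma_0$ is the ratio in Theorem 3.1(a). In particular, $\gamma_0\ge1-1/e-2(1+\sqrt{2\rho})/\sqrt k$.*

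**Remark 3.1.** The proof uses $\mathcal P$ only through Lemma 2.1(b) and linear minimization. It therefore applies to any compact subset of the Hellinger ball

$$\mathcal H=\Big\{p\in\Delta_n:\big(\textstyle\sum_i\sqrt{p_i}\big)^2\ge n-\tau\Big\}$$

that has a linear minimization oracle. By Jensen's inequality, $\mathcal H$ contains the KL ball of radius $\log\frac n{n-\tau}$.

**A single pass.** The search over targets can be avoided if a small additive error is acceptable. We then take the weights to be a regularized worst-case distribution for the gains collected so far. Computing them is a convex problem over $\mathcal P$ and needs no queries. Appendix E proves the following.

**Theorem 3.2.** *In both settings of Lemma 3.1, either of the following guarantees can be achieved with only $K$ steps in total.*

(a) *For any $\delta\in(0,1)$, with $\Lambda=\log(1/\delta)$,*

$$h(z)\ge\Big(C-2\sqrt{\frac{\tau\Lambda}K}-\frac\Lambda K\Big)\mathrm{OPT}-\delta B .$$

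(b) *For any $\theta\in(0,1)$,*

$$h(z)\ge(1-\theta)\,C\cdot\mathrm{OPT}-\frac{W\log(1+2\rho/n)}{2\theta}.$$

Under a cardinality constraint with $T=1$, the cost is $O(nk|V|)$ queries. This equals the cost of running greedy on the sample average. Part (b) is the standard multiplicative-weights bound applied to Lemma 3.1. It is useful when single items have small value, as in [21, Theorem 4.2].

**A single independent set.** For matroids we can compete with the best single set. Appendix F reduces the problem to a number of objectives that does not depend on $n$.

**Theorem 3.3.** *Fix $\rho,\epsilon>0$. For every matroid and every $n$, a randomized algorithm running in time polynomial in $n$ and $|V|$ finds, with high probability, an independent set $S$ with*

$$h(\vec f(S))\ge(1-1/e-\epsilon)\max_{O\text{ independent}}h(\vec f(O)).$$

**Comparison with earlier guarantees.** The table concerns cardinality constraints. The second and third rows are stated for the objective $\min_i f_i$, and the third is relative to the best single set.

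| Algorithm | Output | Ratio | Additive error | Condition |
|---|---|---|---|---|
| MFW [22] | distribution | $(1-1/e)^2$ | $\epsilon$ after $O(\epsilon^{-3})$ iterations | high variance |
| Chen et al. [7] | $T$ sets | $1-1/e$ | $O(B\sqrt{\log n/T})$ | none |
| Spaeh–Miyauchi [21] | one set | $1-1/e-\epsilon$ | none | $k\ge108\epsilon^{-3}n\log n$ |
| Theorem 3.1 | one set | $1-1/e-\epsilon$ | none | $k\ge4m/\epsilon^2$ |
| Theorem 3.1 | $T$ sets | $1-1/e-\epsilon$ | none | $kT\ge4m/\epsilon^2$ |

For a direct comparison of rates, optimize $\theta$ in Theorem 3.2(b). After $K$ greedy steps the value is at least

$$(1-1/e)\,\mathrm{OPT}-2\sqrt{kbB\log(1+2\rho/n)/K},$$

whereas the error of MFW decays as $K^{-1/3}$. The steps differ in cost. Ours evaluates the marginal gains of all $n$ functions. An MFW iteration evaluates all $n$ multilinear extensions and a batch of their gradients.

## 4 Lower Bounds

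When all $f_i$ coincide, the problem is ordinary submodular maximization. Hence the constant $1-1/e$ cannot be improved in polynomial time [9, 20]. We now show that the threshold in Theorem 3.1 is also asymptotically optimal. The proofs are in Appendix G.

### 4.1 Against the best distribution

**Proposition 4.1.** *Let $K=kT<n$, $V=\{1,\dots,n\}$ and $f_i(S)=\mathbf 1\{i\in S\}$, under the constraint $|S|\le k$. Then $\mathrm{OPT}=k/n$. Consider any distribution on at most $T$ sets. If $\tau\ge K$, its robust value is zero. If $\tau<K$, its ratio is at most*

$$1-\sqrt{\frac{\tau(n-K)}{K(n-\tau)}}\quad\text{for }\mathcal P,\qquad\qquad\frac n{n-K}\Big(1-\sqrt{\frac\tau K}\Big)^2\quad\text{for }\mathcal H .$$

Let $n\to\infty$. The case $k=1$, where $\alpha=1$, shows that the $O(\tau/\epsilon^2)$ sets used by Theorem 3.1(b) for relative error $\epsilon$ are optimal in order when $\tau\ge1$. For the Hellinger ball, the ratio in Theorem 3.1(a) is within a factor $2+o(1)$ of optimal for every fixed $\beta<1$, as $kT\to\infty$.

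### 4.2 Against the best single set

**Proposition 4.2.** *Fix $\eta>0$. It is NP-hard to decide whether some set of size at most $k$ has positive robust value, even if $\tau\le(1+\eta)k$.*

Thus, for a single set, a constant factor is achievable when $\tau\le(1-\eta)k$ and $k$ is large. No positive factor is achievable for all $\tau\le(1+\eta)k$ unless P = NP.

## 5 Conclusion

The approximability of distributionally robust submodular maximization is governed by the number of samples the adversary can erase. One set achieves a constant factor up to the threshold $\tau\approx k$, and achieves $1-1/e-o(1)$ when $\tau=o(k)$. In general, $O(1+m/(k\epsilon^2))$ sets achieve $1-1/e-\epsilon$. Two questions remain open. We have not shown that the loss $\sqrt\beta$ below $1-1/e$ has the optimal order as $\beta\to0$. We also do not know whether one greedy pass can match Theorem 3.1.

## A The Uncertainty Set and the Greedy Step

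*Proof of Lemma 2.1.* (a) Suppose $z$ has at most $\tau$ nonzero entries. By (1), the uniform distribution on its zero entries lies in $\mathcal P$, so $h(z)=0$. Conversely, by Cauchy–Schwarz every $p\in\mathcal P$ has at least $1/\|p\|_2^2\ge n-\tau$ nonzero entries. If $z$ has more than $\tau$, then its support meets that of the minimizing $p$.

(b) Put $s=\sum_i\sqrt{p_i}$. Hölder's inequality gives

$$1=\sum_ip_i^{1/3}p_i^{2/3}\le s^{2/3}\Big(\sum_ip_i^2\Big)^{1/3}.$$

So $s^2\ge n-\tau$, that is, $\mathcal P\subseteq\mathcal H$. For any $p\in\mathcal H$, the vector $v_i=s\sqrt{p_i}$ satisfies $\|v-\mathbf 1\|_2^2=s^2-2s^2+n\le\tau$. ∎

*Proof of Lemma 3.1.* Write $f_q=\sum_iq_if_i$. Since $q\ge0$, it suffices to check (3) for $y=\vec f(O)$ with $O$ feasible.

For (b), let $S_t$ be the oracle's answer for $f_q$, and put $g_t=\vec f(S_t)/T$.

For (a), build each of the $T$ sets in $k$ steps, starting from $S^0=\emptyset$. At its $\ell$-th step, obtain $S^\ell$ from $S^{\ell-1}$ by adding an item that maximizes $f_q$, for the current $q$. Put $\omega_\ell=(1-1/k)^{k-\ell}$, with $0^0=1$, and define

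$$g_t=\frac{\omega_\ell}T\Big(\vec f(S^\ell)-\big(1-\tfrac1k\big)\vec f(S^{\ell-1})\Big),\qquad c_t=\frac{\omega_\ell}{kT}.$$

Each entry of the bracket is a marginal gain plus $f_i(S^{\ell-1})/k$, so it lies in $[0,2b]$. The gains belonging to one set telescope to $\vec f(S^k)/T$. The usual greedy inequality [10],

$$f_q(S^\ell)-f_q(S^{\ell-1})\ge\tfrac1k\big(f_q(O)-f_q(S^{\ell-1})\big),$$

holds for any $S^{\ell-1}$ and gives (3). Summing the $c_t$ gives $C=1-(1-1/k)^k\ge1-1/e$.

Finally, $1/\omega_\ell$ is convex in $\ell$, is at most $e$ at $\ell=1$, and equals $1$ at $\ell=k$. Its average is therefore at most $(1+e)/2$. ∎

## B The Initial Matrix

*Proof of Lemma 3.2.* If $N\le m$, take $A_y=Y$. Otherwise $N\ge2$ and $N>\sigma_0:=\tau+\sqrt\tau$. For $\lambda>0$ put

$$a_i=\frac{y_i}{y_i+\lambda},\qquad\sigma=\sum_{i\in I}a_i .$$

As $\lambda$ increases, $\sigma$ decreases continuously from $N$ to $0$. Choose $\lambda$ so that

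$$\sigma_0\le\sigma\le\sigma_0N/(N-1).$$

Bisection finds such a value, because changing $\lambda$ by some factor changes $\sigma$ by at most that factor. With $\nu=N-\tau>0$ and $D=\operatorname{diag}(y_i+\lambda)$, define

$$A_y=D-\frac\lambda\nu\mathbf 1\mathbf 1^\top .$$

We first check the quadratic form. If $\|v-\mathbf 1\|_2^2\le\tau$, then

$$\|v\|_2^2\le2\langle\mathbf 1,v\rangle-\nu\le\langle\mathbf 1,v\rangle^2/\nu.\tag{4}$$

Hence $v^\top A_yv=v^\top Yv+\lambda\big(\|v\|_2^2-\langle\mathbf 1,v\rangle^2/\nu\big)\le v^\top Yv$.

Next,

$$1-\frac\lambda\nu\mathbf 1^\top D^{-1}\mathbf 1=1-\frac{N-\sigma}\nu=\frac{\sigma-\tau}\nu>0 .$$

So $A_y\succ0$, and the Sherman–Morrison formula gives

$$A_y^{-1}=D^{-1}+\frac\lambda{\sigma-\tau}D^{-1}\mathbf 1\mathbf 1^\top D^{-1}.$$

We have $\lambda y_i/(y_i+\lambda)^2=a_i(1-a_i)$ and $\sum_ia_i^2\ge\sigma^2/N$. Therefore

$$\Phi(A_y)=\sigma+\frac{\sum_ia_i(1-a_i)}{\sigma-\tau}\le\sigma+\frac{\sigma-\sigma^2/N}{\sigma-\tau}\le\sigma\Big(1-\frac1N\Big)+\frac\sigma{\sigma-\tau}.$$

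The first term on the right is at most $\sigma_0$. The second is at most $\sigma_0/(\sigma_0-\tau)=1+\sqrt\tau$. These two bounds add up to $(1+\sqrt\tau)^2=m$. ∎

## C Analysis of Barrier Greedy

The next lemma is the lower barrier step of [1], adapted to diagonal updates. We include its proof.

**Lemma C.1.** *Let $A\succ0$ satisfy $\Phi(A)\le\phi$. Let $c>0$ and $\delta=c/(1+\phi c)$. Then $A'=A-\delta Y\succ0$. Moreover, the quantities of Algorithm 1 satisfy $E>0$ and:*

(i) $c\langle q,y\rangle\ge1$;

(ii) $\Phi(A'+\operatorname{diag}(g))\le\Phi(A)$ *for every $g\ge0$ with $\langle q,g\rangle\ge1$.*

*Proof.* Let $u_1,\dots,u_N>0$ be the eigenvalues of $Y^{1/2}A^{-1}Y^{1/2}$. Their sum is $\Phi(A)\le\phi<1/\delta$. Hence $A'\succ0$, and $Y^{1/2}MY^{1/2}$ has eigenvalues $x_r=u_r/(1-\delta u_r)$. These satisfy $x_r=u_r+\delta x_ru_r$, so

$$E=\delta\sum_rx_ru_r>0,\qquad\sum_rx_r^2=\frac E\delta+\delta\sum_rx_r^2u_r .$$

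By Cauchy–Schwarz and $\delta\sum_ru_r\le1$,

$$E^2\le\delta^2\Big(\sum_ru_r\Big)\Big(\sum_rx_r^2u_r\Big)\le\delta\sum_rx_r^2u_r .$$

It follows that

$$\langle q,y\rangle\ge\frac{\operatorname{tr}(YMYM)}E-\operatorname{tr}(YM)=\frac{\sum_rx_r^2}E-\sum_rx_r\ge\Big(\frac1\delta+E\Big)-(\phi+E)=\frac1c .$$

This proves (i).

For (ii), let $e_i$ be the $i$-th unit vector. If $q_i>0$, the Sherman–Morrison formula and the definition of $q_i$ give

$$\Phi\big(A'+e_ie_i^\top/q_i\big)=\Phi(A')-\frac{(MYM)_{ii}}{q_i+M_{ii}}=\Phi(A')-E=\Phi(A).$$

The numbers $\pi_i=q_ig_i/\langle q,g\rangle$ form a probability vector. Since $\langle q,g\rangle\ge1$,

$$A'+\operatorname{diag}(g)\succeq\sum_{i:\,q_i>0}\pi_i\big(A'+e_ie_i^\top/q_i\big).$$

On positive definite matrices $\Phi$ is decreasing and convex [4], which proves (ii). ∎

*Proof of Lemma 3.3.* Initially $A\succ0$ and $\Phi(A)\le\phi$, by Lemma 3.2. By Lemma C.1, both properties persist until a rejection. If step $t$ rejects, then for all $y'\in\mathcal Y$,

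$$c_t\langle q,y'\rangle\le\langle q,g_t\rangle<1\le c_t\langle q,y\rangle .$$

If no step rejects, the final matrix is

$$\frac m\phi A_y+\operatorname{diag}(z)-\Big(\sum_t\delta_t\Big)Y\succ0 .$$

Given $p\in\mathcal P$, take $v$ from Lemma 2.1(b) and restrict it to $I$. The restriction still satisfies $\|v-\mathbf 1\|_2^2\le\tau$. Evaluating the quadratic form at $v$ and applying Lemma 3.2 gives

$$\sum_iv_i^2z_i\ge\Big(\sum_t\delta_t-\frac m\phi\Big)\sum_iv_i^2y_i .$$

Both $y$ and $z$ vanish outside $I$, and $(v_i^2)_i$ is a positive multiple of $p$. The claim follows. ∎

## D Searching for the Target

**Lemma D.1.** *Let $\gamma(\phi)\ge0$ and $\epsilon\in(0,1)$. With $O(n^2\log(2nk/\epsilon))$ calls to Algorithm 1, one finds an output with $h(z)\ge(1-\epsilon)\gamma(\phi)\,\mathrm{OPT}$.*

*Proof.* We may assume $\mathrm{OPT}>0$, so no $p\in\mathcal P$ vanishes on all of $I$. Work in $\mathbb R^I$ and measure coordinate $i$ in units of $b_i$. By subadditivity, $\mathcal Y\subseteq[0,k]^N$. Choosing $i\in I$ uniformly and then its best singleton shows that $\mathcal Y\supseteq[0,1/N]^N$. Hence

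$$\mathcal G=(1-\epsilon)y^*+\epsilon\mathcal Y\subseteq\mathcal Y$$

has volume at least $(\epsilon/N)^N$. Also $h\ge(1-\epsilon)\mathrm{OPT}$ on $\mathcal G$.

Run the ellipsoid method, starting from the ball of radius $k\sqrt N$ about the origin. At the current center $y$, proceed as follows.

1. If some $y_i\le0$, keep the halfspace $\{y':y'_i\ge y_i\}$.
2. Otherwise run Algorithm 1. If it rejects with $q$, keep $\{y':\langle q,y'\rangle\le\langle q,y\rangle\}$.
3. If it does not reject, record its output. Find $p\in\mathcal P$ with $\langle p,y\rangle=h(y)$, and keep $\{y':\langle p,y'\rangle\ge\langle p,y\rangle\}$.

Cuts of the first two kinds retain all of $\mathcal Y$. A cut of the third kind retains $\mathcal G$ if $h(y)<(1-\epsilon)\mathrm{OPT}$, since then $\langle p,y'\rangle\ge h(y')>h(y)$ for $y'\in\mathcal G$.

The initial volume is at most $(2k\sqrt N)^N$, and each central cut multiplies it by at most $e^{-1/(2N+2)}$ [13]. After more than $2N(N+1)\log(2kN^{3/2}/\epsilon)$ rounds, the ellipsoid cannot contain $\mathcal G$. So some target with $h(y)\ge(1-\epsilon)\mathrm{OPT}$ was not rejected. By Lemma 3.3, its output has $h(z)\ge\gamma(\phi)h(y)$. Return the recorded output with the largest $h(z)$. ∎

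*Proof of Theorem 3.1.* For $a>0$ and $L>m$, put $s=\sqrt{m/L}$ and $\phi=\frac La\cdot\frac s{1-s}$. Substitution gives

$$\frac L{\phi+L/a}-\frac m\phi=a(1-s)^2.\tag{5}$$

For (b), $\gamma(\phi)$ is the left side of (5) with $L=T$ and $a=\alpha$. Lemma D.1 finishes the proof.

For (a), apply Lemma D.1 with $\epsilon=\beta/20$, which is at least $1/(20kT)$. Use the better of the following two choices of $\phi$.

First, Jensen's inequality and Lemma 3.1(a) give

$$\sum_t\frac1{\phi+1/c_t}\ge\frac K{\phi+(1+e)K/2}.$$

Use (5) with $L=K$ and $a=2/(1+e)$. The resulting ratio is at least

$$\frac{19}{20}\cdot\frac2{1+e}(1-\sqrt\beta)^2\ge\frac12(1-\sqrt\beta)^2 .$$

Second, suppose $1-1/e-2\sqrt\beta>0$, so that $\beta<C\le1$. Since $c_t\le1/K$,

$$\sum_t\frac{c_t}{1+\phi c_t}\ge\frac{CK}{\phi+K}.$$

Use (5) with $L=CK$ and $a=C$. The resulting ratio is at least

$$(1-\epsilon)(\sqrt C-\sqrt\beta)^2\ge C-2\sqrt\beta+\beta-\epsilon\ge1-1/e-2\sqrt\beta .\qquad∎$$

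## E Convergence Analysis for the Single Pass

Let $H(p)=\sum_i\psi(p_i)$, where $\psi(s)=-\log(ns)$ (the log-barrier) or $\psi(s)=s\log(ns)$ (the entropy). Define

$$\Psi(x)=\min_{p\in\mathcal P}\{\langle p,x\rangle+H(p)\},$$

and let $p(x)$ be the minimizer. Its entries are positive, because $\mathcal P$ contains the uniform distribution and $\psi'(s)\to-\infty$ as $s\to0$. The function $\Psi$ is nondecreasing and $\Psi(0)=0$. The following estimate is standard in online learning [8, 11].

**Lemma E.1.** *Let $p=p(x)$ and $\xi\ge0$. Then $\Psi(x+\xi)-\Psi(x)$ is at least $\log(1+\langle p,\xi\rangle)$ for the log-barrier, and at least $\sum_ip_i(1-e^{-\xi_i})$ for the entropy.*

*Proof.* Let $p'=p(x+\xi)$. Optimality of $p$ gives $\langle x+\nabla H(p),p'-p\rangle\ge0$. Therefore

$$\Psi(x+\xi)-\Psi(x)\ge\sum_i\big[\xi_ip_i'+\psi(p'_i)-\psi(p_i)-\psi'(p_i)(p'_i-p_i)\big].$$

Minimize each summand over $p_i'>0$. For the entropy, the minimum is $p_i(1-e^{-\xi_i})$. For the log-barrier it is $\log(1+p_i\xi_i)$, and $\prod_i(1+p_i\xi_i)\ge1+\langle p,\xi\rangle$. ∎

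Below, write $z_t=g_1+\dots+g_t$ and $z_0=0$.

*Proof of Theorem 3.2(a).* We may assume that $\mathrm{OPT}>\delta B$ and that its coefficient in the claim is positive. Use the log-barrier, with $\phi=2\sqrt{\tau\Lambda K}$ and $U_0=B$. At step $t$, use the weights $p_t$ and then update $U_t$, where

$$p_t=p(\phi z_{t-1}/U_{t-1}),\qquad U_t=\min\{U_{t-1},\ \langle p_t,g_t\rangle/c_t\}.$$

By (3), $\langle p_t,g_t\rangle/c_t\ge\langle p_t,y^*\rangle\ge\mathrm{OPT}$. So $U_t\ge\mathrm{OPT}$ for all $t$.

Put $r_t=U_t/U_{t-1}\in(0,1]$. By monotonicity of $\Psi$ and Lemma E.1,

$$\Psi\Big(\frac{\phi z_t}{U_t}\Big)-\Psi\Big(\frac{\phi z_{t-1}}{U_{t-1}}\Big)\ge\log(1+\phi c_tr_t)\ge\phi c_t-\frac\phi K\log\frac1{r_t}-\frac{\phi^2}{2K^2}.$$

The last inequality uses $\log(1+x)\ge x-x^2/2$, $\ 1-r\le\log(1/r)$ and $c_t\le1/K$. Since $\prod_tr_t=U_K/B\ge\delta$, summing gives

$$\Psi(\phi z/U_K)\ge\phi\Big(C-\frac\Lambda K-\frac\phi{2K}\Big).\tag{6}$$

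For an upper bound, let $p$ attain $h(z)$. Put $p'=(1-\delta)p+\delta\mathbf 1/n\in\mathcal P$ and $w_i=np_i'\ge\delta$. The function

$$\frac{w-1-\log w}{(w-1)^2}=\int_0^1\frac{s\,ds}{1+s(w-1)}$$

decreases in $w$, and it is at most $\Lambda/(1-\delta)^2$ at $w=\delta$. Hence

$$H(p')=\sum_i(w_i-1-\log w_i)\le\Lambda\|np-\mathbf 1\|_2^2\le2\rho\Lambda .$$

Also $H(p')\le n\Lambda$, and $\min\{2\rho,n\}\le2\tau$. Thus

$$\Psi(\phi z/U_K)\le\frac\phi{U_K}\big(h(z)+\delta B\big)+2\tau\Lambda .$$

Combine this with (6), the choice of $\phi$, and $U_K\ge\mathrm{OPT}$. ∎

*Proof of Theorem 3.2(b).* Use the entropy, with $\phi=2\theta/W$ and weights $p_t=p(\phi z_{t-1})$. For $0\le x\le W$ we have $1-e^{-\phi x}\ge(1-\theta)\phi x$. Lemma E.1 and (3) then give

$$\Psi(\phi z)\ge(1-\theta)\phi\,C\cdot\mathrm{OPT}.$$

On $\mathcal P$, Jensen's inequality gives $H(p)\le\log(n\|p\|_2^2)\le\log(1+2\rho/n)$. So $\Psi(\phi z)\le\phi h(z)+\log(1+2\rho/n)$. Divide by $\phi$. ∎

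## F A Single Independent Set

We use the following result of Chekuri, Vondrák and Zenklusen [6, Section 7]. Fix $\epsilon>0$ and a constant number of monotone submodular functions, each with a required value. Suppose some independent set of a matroid meets all the requirements. Then a randomized polynomial-time algorithm finds, with high probability, an independent set that meets each of them within a factor $1-1/e-\epsilon$.

*Proof of Theorem 3.3.* Assume $\epsilon<1/10$ and let $O$ be optimal. For any normalized monotone submodular $f$, the value $f(O)$ is zero or lies in $[f(\{j\}),kf(\{j\})]$ for some item $j$. Geometric grids on these intervals give a list of polynomial size that contains a number in $[(1-\epsilon)f(O),f(O)]$. Choose $y_i$ in this way for each $f_i$.

Put $s=\lceil\tau(1+1/\epsilon)^2\rceil$, which is bounded in terms of $\rho$ and $\epsilon$. If $n\le s$, enumerate $y$ and apply the cited result. Otherwise, let $J$ index the $s$ largest entries of $y$, and let $\theta=\min_{i\in J}y_i$. The function

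$$f_0(S)=\sum_{i\notin J}\min\{f_i(S),\theta\}$$

is monotone submodular, and $f_0(O)\ge\sum_{i\notin J}y_i$.

Enumerate $J$, the values $(y_i)_{i\in J}$, and a $(1-\epsilon)$-estimate of $f_0(O)$. There are polynomially many choices. For each, apply the cited result to the $s+1$ functions $f_0$ and $(f_i)_{i\in J}$. Return the best set found.

For the correct choice we obtain a set $S$ such that, with $a=(1-\epsilon)(1-1/e-\epsilon)$ and $z=\vec f(S)$,

$$z_i\ge ay_i\quad(i\in J),\qquad\sum_{i\notin J}\min\{z_i,\theta\}\ge a\sum_{i\notin J}y_i .$$

Fix $p\in\mathcal P$ and take $v$ from Lemma 2.1(b). For $u\ge0$ write $|u|_L=(\sum_{i\in L}v_i^2u_i)^{1/2}$, and omit $L$ when the sum is over all indices. If $u_i\le\theta$ for all $i\notin J$, the triangle inequality gives

$$\Big|\,|u|_{J^c}-\Big(\sum_{i\notin J}u_i\Big)^{1/2}\Big|\le\Big(\sum_{i\notin J}(v_i-1)^2u_i\Big)^{1/2}\le\sqrt{\theta\tau}.$$

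Apply this to $y$ and to $\min\{z,\theta\}$. We get $|z|_{J^c}\ge\sqrt a\,|y|_{J^c}-2\sqrt{\theta\tau}$. Also $|z|_J\ge\sqrt a\,|y|_J$, so the triangle inequality in the plane gives

$$|z|\ge\sqrt a\,|y|-2\sqrt{\theta\tau}.$$

On the other hand,

$$|y|\ge\sqrt\theta\,\|v_J\|_2\ge\sqrt\theta\,(\sqrt s-\sqrt\tau)\ge\sqrt{\theta\tau}/\epsilon .$$

Therefore $\langle p,z\rangle\ge(\sqrt a-2\epsilon)^2\langle p,y\rangle\ge(1-1/e-7\epsilon)\langle p,\vec f(O)\rangle$. Minimize over $p$ and rescale $\epsilon$. ∎

## G Proofs of the Lower Bounds

*Proof of Proposition 4.1.* A uniformly random set of size $k$ has value vector $(k/n)\mathbf 1$. Taking $p$ uniform shows that this is optimal.

Now let $z$ be the value vector of a distribution on at most $T$ sets. It is supported in some set $U$ of size $K$, and $\sum_iz_i\le k$. If $\tau\ge K$, Lemma 2.1(a) gives value zero.

Otherwise put $a=\sqrt{\tau(n-K)/(K(n-\tau))}<1$. Define $np_i=1-a$ on $U$, and $np_i=1+aK/(n-K)$ elsewhere. Then

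$$\|np-\mathbf 1\|_2^2=\frac{a^2Kn}{n-K}=\frac{n\tau}{n-\tau}=2\rho .$$

So $p\in\mathcal P$, and $\langle p,z\rangle\le(1-a)k/n$.

For $\mathcal H$, take $v_i=1-\sqrt{\tau/K}$ on $U$ and $v_i=1$ elsewhere. By (4), the vector $p_i=v_i^2/\|v\|_2^2$ lies in $\mathcal H$. It satisfies $\langle p,z\rangle\le k(1-\sqrt{\tau/K})^2/(n-K)$. ∎

*Proof of Proposition 4.2.* We reduce from Exact Cover by 3-Sets [12], on a universe of $3a$ points. Put $k=\max\{a,\lceil2a/\eta\rceil\}$. The items are the given triples, together with $k$ further items that each cover one new point. There are $n=3a+k$ points in all, and $f_i(S)$ indicates whether $S$ covers point $i$. Choose $\rho$ so that $\tau=k+2a-1$. This number is less than $n$ and at most $(1+\eta)k$.

By Lemma 2.1(a), a set has positive robust value exactly when it covers at least $k+2a$ points. A feasible set containing $j$ triples covers at most $\min\{3j,3a\}+k-j$ points. So it can reach $k+2a$ only if $j=a$ and its triples form an exact cover. Conversely, an exact cover together with $k-a$ further items covers $k+2a$ points. ∎
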